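# Rapid mixing of local Markov chains for the cores decomposition of a random graph with small degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for network models built on the $k$-core decomposition relies on Markov chains that change a few edges at a time. We bound the mixing times of these chains. Van Koevering, Benson and Kleinberg asked whether their chain on the graphs with a prescribed shell sequence is rapidly mixing. We prove that for every shell sequence on $n$ vertices with degeneracy $m\ge 3$, it mixes from every starting graph in $(2m)^{Cm^2}n^C$ steps, where $C$ is an absolute constant. This answers their question for bounded degeneracy, and more generally for $m=O(\sqrt{\log n/\log\log n})$. Larger degeneracy remains open. A simpler chain obeys the same bound for all $m\ge1$. We also prove that the lazy Metropolis–Hastings sampler for the shell distribution exponential random graph model mixes in polynomial time for every fixed degeneracy and every fixed positive parameter vector. The exponent of $n$ depends on neither.

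## 1. Introduction

A feature of an observed network is usually judged against random graphs that share some simpler statistic with it. When that statistic is the degree sequence, the random graphs are produced by the switch chain. Its mixing time is polynomial for regular sequences (Cooper et al., 2007), and a recent preprint extends this to all degree sequences (OpenAI, 2026).

Much less is known when the statistic is the core decomposition. Karwa et al. (2017) introduced the exponential random graph model (ERGM) whose sufficient statistic is the shell distribution. They simulate it with a Metropolis–Hastings chain and report difficulties with mixing. To test its fit one needs uniform samples from a *fiber*, the set of graphs with given shell indices. Their fiber sampler reaches every graph up to isomorphism, but with unknown probabilities. Van Koevering et al. (2021) later constructed a local chain on the fiber with uniform stationary distribution, and proved it irreducible. They left rapid mixing as an open question. To our knowledge, no polynomial bound was known for either chain, even for degeneracy three.

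The goal of this paper is to prove such bounds when the degeneracy $m$ is small, which is the setting for which the model was designed. The contributions are as follows.

1. In Sections 4–6 we prove a Poincaré inequality for the uniform distribution on a single shell. Its constant is a function of the shell index times a fixed power of the number of vertices.
2. In Section 7 we deduce that the chain of Van Koevering et al. mixes in $(2m)^{Cm^2}n^C$ steps on every fiber with $m\ge3$. A simpler chain does so for all $m\ge 1$.
3. In Section 8 we prove that the lazy version of the sampler of Karwa et al. mixes in polynomial time whenever $m$ and the parameter vector are fixed.

The third result separates this model from ERGMs based on subgraph counts, for which some fixed parameter values make local chains exponentially slow (Bhamidi et al., 2011). Among related samplers, that of Bauer et al. (2010) is uniform on the $k$-degenerate graphs compatible with one given deletion order. After relabeling, it therefore weights a graph by its number of deletion orders. Thibault et al. (2024) fix both the degrees and a refinement of the core decomposition, and show that switches need not connect the resulting set.

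The main obstacle is that a shell is defined by the *existence* of a deletion order, and the number of such orders varies enormously between graphs. We draw the order at random, as in the deletion process of Pittel et al. (1996). When no edge is missing from the graph, this process has an explicit log-concave law. We analyze that law with the martingale method (Lu and Yau, 1993), the monotonicity of Efron (1965), and standard decomposition and comparison arguments (Jerrum et al., 2004; Diaconis and Saloff-Coste, 1993). Adding all the missing edges at once would cost a factor $n^{O(m)}$. We add them in $O(m)$ stages and resample between stages, which removes $m$ from the exponent.

## 2. Technical preliminaries: shells and fibers

All graphs are simple and labeled. The *$k$-core* of a graph $g$ is its largest subgraph of minimum degree at least $k$. The *shell index* of a vertex is the largest $k$ for which it lies in the $k$-core. These indices form the *shell sequence* of $g$, and their maximum is its *degeneracy*. The numbers $n_j(g)$ of vertices of index $j$ form its *shell distribution*. We write $\mathcal F(\mathbf s)$ for the set of graphs on $[n]$ with shell sequence $\mathbf s$, and $\mathcal G_{n,m}$ for the set of graphs on $[n]$ with degeneracy exactly $m$.

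**Definition 1.** For disjoint sets $A$ and $B$, let $\Omega(A,B,k)$ be the set of graphs on $A\cup B$, with no edge inside $B$, such that

1. every vertex of $A$ has degree at least $k$, and
2. the vertices of $A$ can be deleted one at a time so that each has degree at most $k$ when it is deleted.

Given $\mathbf s$, let $A_k=\{v:s_v=k\}$ and $B_k=\{v:s_v>k\}$. The *$k$-th part* of a graph consists of its edges $uv$ with $\min(s_u,s_v)=k$. The following restates the ordering criterion of Karwa et al. (2017, Section 5).

**Lemma 2.** *Splitting a graph into its parts is a bijection $\mathcal F(\mathbf s)\to\prod_k\Omega(A_k,B_k,k)$.*

*Proof.* The parts of a graph in $\mathcal F(\mathbf s)$ clearly satisfy both conditions. Conversely, condition 1 for all parts puts $A_k\cup B_k$ inside the $k$-core. Condition 2 and induction on $k$ put the $(k+1)$-core inside $B_k$. ∎

Let $\mathcal A$ be a finite set with positive weights $W$, and let $f$ be a real function on it. We write $\bar f_{\mathcal A}$ for the weighted mean of $f$, and put
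$$V(\mathcal A)=\sum_{\xi\in\mathcal A}W(\xi)\,(f(\xi)-\bar f_{\mathcal A})^2 .$$
Suppose that $\alpha$ is a measure of total mass $M$ on $\mathcal A\times\mathcal A'$, and that both its marginals are at most $DW$. Integrating the inequality $(x+y+z)^2\le3(x^2+y^2+z^2)$ gives
$$M(\bar f_{\mathcal A}-\bar f_{\mathcal A'})^2\le 3D\big(V(\mathcal A)+V(\mathcal A')\big)+3\int (f(\xi)-f(\xi'))^2\,d\alpha. \tag{1}$$

We write $t_{\rm mix}(\varepsilon)$ for the number of steps needed to come within total variation distance $\varepsilon\le 1/2$ of stationarity from the worst starting state. Suppose that a lazy reversible chain satisfies $\operatorname{Var}_\pi f\le\gamma\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2$ for all $f$. Then
$$t_{\rm mix}(\varepsilon)\le\left\lceil 2\gamma\log\frac1{\varepsilon\,\pi_{\min}}\right\rceil; \tag{2}$$
see Levin and Peres (2017, Chapters 12 and 13).

## 3. Three Markov chains and their mixing times

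A *flip* adds or deletes one edge. A *pivot* replaces an edge $vu$ by a non-edge $vu'$.

**The flip–pivot chain** on $\mathcal F(\mathbf s)$ holds with probability $1/2$. With probability $1/4$ it proposes the flip of a uniform pair. With probability $1/4$ it proposes the pivot on a uniform triple $(v,u,u')$, if that pivot is possible. It accepts when the shell sequence is unchanged.

**The chain of Van Koevering et al.** on $\mathcal F(\mathbf s)$, for degeneracy at least three, has the following moves and their reverses. A move is legal if it preserves the shell sequence.

- A flip.
- An *endpoint move*, which is a pivot $vu\to vu'$ with $s_v<\min(s_u,s_{u'})$.
- An *expansion*. Here $vu$ is an edge with $s_v=s_u$, and $y$ is a vertex of larger index adjacent to neither end. The edge $vu$ is replaced by $vy$ and $uy$, or, in a *half-move*, by $vy$ alone.

Each legal move is made with probability $1/(2\Delta)$, where $\Delta=O(n^3)$ is the largest number of legal moves from any graph in the fiber.

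Both chains are lazy and symmetric, so the uniform distribution is stationary.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\mathbf s$ be the shell sequence of a graph on $n$ vertices with degeneracy $m\ge1$. The flip–pivot chain on $\mathcal F(\mathbf s)$ satisfies*
$$t_{\rm mix}(\varepsilon)\le(2m)^{Cm^2}\,n^C\log(1/\varepsilon).$$
*If $m\ge3$, so does the chain of Van Koevering et al.*

**The ERGM sampler.** The shell distribution ERGM with positive parameters $p_0,\dots,p_m$ gives $g\in\mathcal G_{n,m}$ probability proportional to
$$\omega(g)=\prod_{j=0}^m p_j^{\,n_j(g)}.$$
The sampler of Karwa et al. uses the tie-no-tie proposal. With a fixed probability $\beta\in(0,1)$ it proposes to delete a uniform edge, and otherwise to add a uniform non-edge. It accepts by the Metropolis–Hastings rule. We make it lazy by holding with probability $1/2$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $n>m\ge1$, and suppose that $\max_jp_j\le\kappa\min_jp_j$. The lazy ERGM sampler satisfies*
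$$t_{\rm mix}(\varepsilon)\le K\,n^C\log(1/\varepsilon),$$
*where $K$ depends only on $m$, $\kappa$ and $\beta$.*

**Remark 5.** Conditional on the shell distribution, the ERGM is a uniform relabeling of a uniform element of $\mathcal F(\mathbf s)$. Theorem 3 therefore gives a sufficient run length for conditional goodness-of-fit tests started at the observed network.

In Theorem 4, some dependence on $\kappa$ is necessary when $m\ge2$ and $n\ge m+2$. A flip changes each shell index by at most one, so $n_m$ can change only through a graph with $n_{m-1}>0$. The mixing time thus diverges as $p_{m-1}\to0$ with the other parameters fixed.

## 4. Random deletion orders of a single shell

In Sections 4–6 we fix $\Omega=\Omega(A,B,k)$ with $k\ge1$ and $A\neq\emptyset$. Put $b=|B|$ and $N=|A|+b$. We assume that either $b\ge k+2$, or $b=0$ and $N\ge k+1$. These are the cases arising in Lemma 2, since the innermost shell has at least $m+1$ vertices. We write $X\lesssim Y$ when $X\le(2k)^{Ck^2}N^CY$ for an absolute constant $C$.

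List $B$ as $v_1,\dots,v_b$. A *state* $\xi$ is a graph $G\in\Omega$ together with an ordering $v_{b+1},\dots,v_N$ of $A$ in which each vertex has at most $k$ earlier neighbors. For $t>b$, the set $X_t$ of earlier neighbors of $v_t$ is the *$t$-th column*. It is *full* if $|X_t|=\min(k,t-1)$.

Let $G_t$ be the graph induced on $v_1,\dots,v_t$. A vertex of $G_t$ is *low at time $t$* if it lies in $A$ and has degree at most $k$ in $G_t$. The other vertices of $G_t$, including those of $B$, are *high at time $t$*. A high vertex stays high as $t$ increases. Let $L_t$ and $h_t=t-L_t$ count the low and the high vertices, and put $z_t=h_t-h_{t-1}$. For $t>b$ the vertex $v_t$ is low at time $t$, so $L_t\ge1$. The *weight* of the state is
$$W(\xi)=\prod_{t=b+1}^N\frac1{L_t}.$$

Starting from $G\in\Omega$, repeatedly delete a uniformly chosen low vertex. By condition 2 of Definition 1, this process deletes all of $A$. It does so in the order $v_N,v_{N-1},\dots$ with probability $W(\xi)$. Hence
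$$\text{the weights of the states with a given graph sum to }1. \tag{3}$$
Adding an edge, when the ordering remains valid, cannot increase any $L_t$. It therefore cannot decrease the weight.

Let $c_*=b$ if $b>0$, and $c_*=k+1$ if $b=0$. For $c_*\le c\le N$, let $E_c$ be the set of states in which every $A$-vertex of $G_c$ has degree at least $k$ in $G_c$, and every column after $c$ is full. Equivalently, for all $t\ge c$, every $A$-vertex of $G_t$ has degree at least $k$ in $G_t$. Thus $E_N$ contains all states. The set $E_{c_*}$ consists of the states with all columns full, a property that depends only on the number of edges.

**Definition 6.** A *$c$-class* consists of all states in $E_c$ with a given ordering and a given graph $G_c$. Its members correspond to arbitrary choices of $k$-element columns $X_{c+1},\dots,X_N$. A *column pivot* is the change of graph obtained by replacing one element of one of these columns. An *elementary move* is a column pivot, or a flip between two graphs of $\Omega$.

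For $f:\Omega\to\mathbb R$, let $\mathcal E(f)$ be the sum of $(f(G)-f(G'))^2$ over all pairs related by an elementary move. We also regard $f$ as a function on states.

**Theorem 7.** *For every $f:\Omega\to\mathbb R$ with mean $\bar f$, we have $\sum_{G\in\Omega}(f(G)-\bar f)^2\lesssim\mathcal E(f)$.*

The proof is completed in Section 6. We begin with two tools.

**Lemma 8.** *Consider a finite measure on sequences $G^0,\dots,G^r$ in $\Omega$ whose consecutive terms are at most two elementary moves apart. Suppose that for each $i$, the law of $G^i$ gives every graph mass at most $D$. Then $\int(f(G^0)-f(G^r))^2\lesssim r^2D\,\mathcal E(f)$.*

*Proof.* By Cauchy–Schwarz, the integral is at most $r^2D\sum(f(G)-f(G'))^2$, summed over pairs at most two moves apart. This sum is $\lesssim\mathcal E(f)$, since each graph admits at most $N^3$ elementary moves. ∎

By (3), the hypothesis holds for sequences of states whose marginals are at most $DW$.

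To *fill* a column $X_t$, we perform $k$ rounds. In each round, if the column is not full, we add to it a uniformly chosen earlier vertex that it does not contain.

**Lemma 9.** *Let $b\le c<c'\le N$, and fill the columns $c+1,\dots,c'$ in turn. Let $P(\xi,\xi')$ be the transition probability after any fixed number of rounds, and let $\delta(\xi,\xi')$ be the number of edges added. Then*
$$\sum_\xi 2^{\delta(\xi,\xi')}W(\xi)P(\xi,\xi')\le 3^{9k^2}\Big(\frac{c'}{\max(c,1)}\Big)^{3k}W(\xi').$$
*The factor $3^{9k^2}$ can be omitted if $c\ge9k$.*

*Proof.* We have $W(\xi)\le W(\xi')$, and the columns are filled independently. Suppose that column $t$ of $\xi'$ has size $j\le k$. A given subset of size $j-d$ is extended to it with probability at most $1/\binom{t-1-j+d}{d}$. For $t\ge9k$, the column therefore contributes a factor of at most
$$\sum_{d=0}^j2^d\binom jd\Big/\binom{t-1-j+d}{d}\le\sum_{d\ge0}\Big(\frac{2k}{t-k}\Big)^d\le1+\frac{3k}t. \tag{4}$$
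For $t<9k$ it contributes at most $3^k$. Multiplying these bounds gives the claim. ∎

## 5. Mixing of the full columns

The *profile* of a state in a $c$-class is the sequence $h=(h_c,\dots,h_N)$, where $h_c$ is fixed by the class. A *cell* is the set of states in one class with one profile. Within a class, we write $W(h)$ and $\bar f_h$ for the total weight and the mean of a cell. We call $h$ *feasible* if $W(h)>0$.

**Lemma 10.** *Within a $c$-class,*
$$W(h)\ \propto\ \binom N{h_N}\prod_{t=c+1}^N\binom k{z_t}\binom{h_t}k\mathbf 1[h_t<t]. \tag{5}$$
*Consequently, if $I\subseteq(c,N]$ is an interval and both $h$ and $h+\mathbf 1_I$ are feasible, then*
$$\frac{W(h+\mathbf 1_I)}{W(h)}=\theta\prod_{t\in I}\frac{h_t+1}{h_t+1-k}\qquad\text{for some }\theta\in[N^{-2},N^2]. \tag{6}$$

*Proof.* Let $t>c$. Every vertex that is low at time $t-1$ has degree exactly $k$ in $G_{t-1}$, so it becomes high precisely when it belongs to $X_t$. Thus $X_t$ consists of $z_t$ low and $k-z_t$ high vertices of $G_{t-1}$, and $L_t=L_{t-1}-z_t+1$. When $L_t\ge 1$, the number of choices for $X_t$, divided by $L_t$, is
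$$\frac1{L_t}\binom{L_{t-1}}{z_t}\binom{h_{t-1}}{k-z_t}=\frac{L_{t-1}!\,h_{t-1}!}{L_t!\,h_t!}\binom k{z_t}\binom{h_t}k .$$
The product over $t$ telescopes to (5).

In (6), the displayed product comes from the factors $\binom{h_t}{k}$. Only two other binomial coefficients change, one at each end of $I$, and each changes by a factor in $[1/N,N]$. ∎

**Proposition 11.** *For every $c_*\le c\le N$, the sum of $V(\mathcal K)$ over all $c$-classes $\mathcal K$ is $\lesssim\mathcal E(f)$.*

*Proof.* We first bound the variation within cells, and then the variation between the cells of a class.

*Step 1: within cells.* The weight is constant on a cell. Given the earlier columns, $X_t$ is a uniform choice of $z_t$ low and $k-z_t$ high vertices of $G_{t-1}$. Call two choices adjacent if one is obtained from the other by replacing a vertex $u$ with a vertex $u'$ of the same kind. This gives a product of two Johnson graphs, whose nonzero Laplacian eigenvalues are at least one.

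For adjacent choices we define a bijection $\xi\mapsto\xi'$ between their continuations in the cell. If $u$ and $u'$ are high, change only $X_t$. If they are low, apply the transposition $(u\,u')$ to every column from $t$ onward. In both cases the profile is preserved. Now reveal the columns in order, decompose the variance into martingale increments, and apply Jensen's inequality. We obtain
$$\sum_{\text{cells }\mathcal C}V(\mathcal C)\le\sum_{t,u,u'}\ \sum_\xi W(\xi)(f(\xi)-f(\xi'))^2, \tag{7}$$
where $\xi$ ranges over the states of $E_c$ for which the replacement is defined.

In the high case, $\xi'$ is one column pivot away from $\xi$. In the low case, let $t'>t$ be the first column of $\xi$ after $t$ that contains $u'$, or $N+1$ if there is none. Apply the transposition first to columns $t$ and $t'$ together, and then to the remaining columns in increasing order.

In $\xi$, the vertex $u$ becomes high at time $t$ and $u'$ at time $t'$. In every intermediate state, $u'$ becomes high at time $t$ and $u$ no later than $t'$. No other vertex changes status. So every intermediate state has weight at least $W(\xi)$. Together with $t,t',u,u'$ and the stage, it also determines $\xi$. Lemma 8 with $D=N$ now shows that (7) is $\lesssim\mathcal E(f)$.

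*Step 2: between profiles.* Fix a class $\mathcal K$. By (5), the profile is a Markov chain with
$$\Pr(h_t=j'\mid h_{t-1}=j)\propto\binom k{j'-j}\psi_t(j'),$$
where
$$\psi_N(j)=\binom Nj\binom jk\mathbf 1[j<N],\qquad \psi_t(j)=\binom jk\mathbf 1[j<t]\sum_z\binom kz\psi_{t+1}(j+z).$$
Products and convolutions preserve log-concavity with interval support, so every $\psi_t$ has this property.

Compare the transitions from $j$ and from $j+1$. By monotone likelihood ratios, the second has a stochastically larger endpoint and a stochastically smaller increment. Under the quantile coupling, their endpoints therefore differ by $0$ or $1$. Once two profiles meet, we let them move together. Hence, given a common past, the laws of the profile conditional on $h_t=j$ and on $h_t=j+1$ can be coupled as $(h,h+\mathbf 1_I)$, where $I$ is an interval starting at $t$.

A log-concave probability vector $q$ on at most $N$ consecutive integers satisfies
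$$\operatorname{Var}_q\phi\le N\sum_j q(\le j)\,q(>j)\,(\phi_{j+1}-\phi_j)^2\le N^2\sum_j\min(q_j,q_{j+1})(\phi_{j+1}-\phi_j)^2 .$$
The first inequality is Cauchy–Schwarz and the second follows from unimodality. Apply this to the martingale that reveals $h_{c+1},h_{c+2},\dots$, and use the coupling and Jensen's inequality. This yields
$$\sum_hW(h)(\bar f_h-\bar f_{\mathcal K})^2\le N^2\sum_{h,I}W(h)(\bar f_h-\bar f_{h+\mathbf 1_I})^2, \tag{8}$$
where both $h$ and $h+\mathbf 1_I$ are feasible.

*Step 3: comparing two cells.* Call a feasible pair $h$, $h'=h+\mathbf 1_{[t,t')}$ a *hop* if $z_i=0$ in $h$ for all $t<i<t'$. Any pair in (8) is joined by at most $N$ hops: raise $I$ from left to right, pausing before each time with $z_i>0$. By (5) the intermediate profiles are feasible, and by (6) they have weight at least $N^{-2}W(h)$. Each hop is used by at most $N^2$ pairs. It therefore suffices to bound the sum of $W(h)(\bar f_h-\bar f_{h'})^2$ over hops.

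Since $h'$ is feasible, the profile $h$ has $L_t\ge2$ and $z_t<k$. It also has $z_{t'}\ge1$ unless $t'=N+1$. For a state in the cell $h$, let $u$ be the earliest vertex that is low at time $t$. Then $u\ne v_t$, and $u$ stays low through time $t'-1$. If $t'\le N$, restrict to the event $u\in X_{t'}$, which has probability $z_{t'}/L_{t'-1}\ge1/N$ in the cell.

Now replace by $u$ the earliest element of $X_t$ that is high at time $t-1$. This column pivot produces a state in the cell $h'$ of no smaller weight, and each image has at most $N^2$ preimages. Apply (1) with $M\ge W(h)/N$ and $D=N^2$. Each cell belongs to at most $2N^2$ hops. Summing over hops and classes, and using Step 1 and (3), completes the proof. ∎

When all columns are full, the ordering can be mixed as well.

**Proposition 12.** *We have $V(E_{c_*})\lesssim\mathcal E(f)$.*

*Proof.* There is one $c_*$-class for each ordering of $A$, and all these classes have equal weight. We claim that in each class, for $b<t<N$, the vertex $v_t$ is low at time $t+1$ with probability at least $1/(2N^5)$.

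For $b=0$ and $t\le k$ this event is certain. Otherwise $t\ge c_*\ge k+1$. Given the profile, the event has probability $(L_{t+1}-1)/L_t$. So it suffices to show that
$$\Pr(L_{t+1}=1)\le N^4\Pr(L_{t+1}=2).$$

Suppose that $L_{t+1}=1$, so that $z_{t+1}=L_t\ge1$. Let $t'\ge t+1$ be the first time with $z_{t'+1}<k$, or $N$ if there is none. Recall that $z_{i+1}\le L_i$. Hence $t'=t+1$ if $k\ge2$, while for $k=1$ we have $L_i=1$ throughout $[t+1,t']$. The profile $\tilde h=h-\mathbf 1_{[t+1,t']}$ is feasible and has $L_{t+1}=2$. By (6),
$$\frac{W(h)}{W(\tilde h)}\le N^2\prod_{i=t+1}^{t'}\frac{i-1}{i-1-k}\le N^3,$$
since the product either has one factor or telescopes. Each $\tilde h$ has at most $N$ preimages, and the claim follows.

If $v_t$ is low at time $t+1$, then exchanging $v_t$ and $v_{t+1}$ in the ordering gives another state of $E_{c_*}$ with the same graph. Only $L_t$ can change, so the two weights are within a factor $N$. We may thus apply (1) to the two classes, and its last term vanishes.

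Every permutation is a product of at most $N^2$ adjacent transpositions $\tau_t$. By Cauchy–Schwarz, every function $\phi$ on orderings therefore satisfies
$$\sum_\sigma(\phi(\sigma)-\bar\phi)^2\le N^4\sum_{\sigma,t}(\phi(\sigma)-\phi(\sigma\tau_t))^2 .$$
Take $\phi$ to be the class mean of $f$. Together with (1), this gives $V(E_{c_*})\lesssim\sum_{\mathcal K}V(\mathcal K)$, and Proposition 11 finishes the proof. ∎

## 6. Adding the missing edges

Lemmas 8 and 9 and Proposition 12 already prove Theorem 7 with an extra factor $N^{3k}$. This section removes that factor. Put
$$R=\max\big(\lceil N^{6/k}\rceil,\,20k^2\big),\qquad\text{so that}\qquad N^6\le R^k\lesssim1 .$$
A *cut* is a power $c$ of $R$ with $c>b$ and $R^3\le c\le N/R^2$. There are at most $\log N/\log R\le k/6$ cuts. If there is one, then $R^5\le N$ and so $k\ge30$.

**Lemma 13.** *Let $c$ be a cut. In every $c$-class, $\Pr\big(\max_{c\le t\le Rc}L_t>3c\big)\le2R^{-4k}$.*

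*Proof.* Let $J=[Rc,R^2c]$ and $\ell=\min_{t\in J}L_t$. We first show that $\ell$ is usually at most $12$.

Suppose that $\ell\ge2$. Let $t\in(c,Rc]$ be the last time with $z_t<k$. It exists, because otherwise $h_{Rc}\ge k(R-1)c>Rc$. Let $t'\ge R^2c$ be the first time with $z_{t'+1}>0$, or $N$ if there is none. Within $[t,t']$, the sequence $L$ does not decrease as we move away from $J$. So $L\ge2$ on $[t,t']$, and $h+\mathbf 1_{[t,t']}$ is feasible.

This map lowers $\ell$ by one and has at most $N^2$ preimages at each profile. By (6), it multiplies the weight by at least
$$N^{-2}\prod_{i\in J}\frac i{i-k}\ge N^{-2}\prod_{i\in J}\Big(\frac i{i-1}\Big)^k\ge N^{-2}R^k .$$
Hence for $j\ge1$,
$$\Pr(\ell\ge j+1)\le N^4R^{-k}\Pr(\ell\ge j)\le R^{-k/3}\Pr(\ell\ge j).$$
It follows that $\Pr(\ell>12)\le R^{-4k}$.

Next fix $\tau\in J$ and condition on a value $L_\tau\le12$. By (5), the law of $(h_c,\dots,h_\tau)$ is proportional to
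$$\prod_t\binom k{z_t}\cdot\prod_t\mathbf 1[L_t\ge1]\cdot\prod_t\binom{h_t}k .$$
Let $P_0$ be the law, with the same endpoints, given by the first product. Let $P_1$ be the law given by the first two.

The support of $P_1$ is a distributive lattice under pointwise maximum and minimum. Since $\binom k\cdot$ is log-concave, $P_1(h\vee h')P_1(h\wedge h')\ge P_1(h)P_1(h')$. By the FKG inequality (Fortuin et al., 1971), increasing functions are then nonnegatively correlated under $P_1$. The third product is increasing in $h$, and the event in the lemma is decreasing. So its conditional probability is at most its $P_1$-probability.

The law $P_0$ is invariant under cyclic shifts of the increments. Some shift keeps $L$ weakly above the chord joining its endpoints, and this chord lies in $[1,c]$. Therefore $P_1\le NP_0$.

Under $P_0$, the $z_t$ count the elements of a uniform subset of fixed size in consecutive blocks of $k$ positions. The mean of $L_t$ is the height of the chord. By the inequality of Hoeffding (1963) for sampling without replacement, for $t\le Rc$,
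$$P_0(L_t>3c)\le\exp\Big(-\frac{2(2c)^2}{kRc}\Big)\le e^{-8R^2/k}\le R^{-5k}.$$
Summing over $t$ and $\tau$, the probability in the lemma is at most $R^{-4k}+N^3R^{-5k}\le2R^{-4k}$. ∎

Fix a cut $c$ and the vertices $v_{c+1},\dots,v_N$, and put $W_{>c}=\prod_{t>c}1/L_t$. For a possible graph $\Gamma=G_c$ and for $c'\ge c$, let $Z_{c'}(\Gamma)$ be the sum of $W_{>c}$ over all choices of the later columns that give a state in $E_{c'}$. Adding edges to $\Gamma$ keeps every such choice valid and does not lower its weight. Thus $Z_{c'}(\Gamma)$ is nondecreasing in $\Gamma$.

**Lemma 14.** *Let $c$ be a cut, and suppose that every $A$-vertex of $\Gamma$ has degree at least $k$ in $\Gamma$. Then*
$$Z_{Rc}(\Gamma)\le2(20k^2)^{3k}R\;Z_c(\Gamma).$$

*Proof.* Call a choice of columns counted by $Z_{Rc}(\Gamma)$ *narrow* if $L_t\le5c$ for all $c\le t\le Rc$.

Filling the columns in $(c,Rc]$ lowers each $L_t$ by at most twice the number of edges added. If the choice is not narrow, then either more than $c$ edges are added, or the result lies in the event of Lemma 13. By Lemma 9, the choices that are not narrow have total weight at most
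$$R^{3k}\big(2^{-c}+2R^{-4k}\big)Z_c(\Gamma)\le Z_c(\Gamma).$$

Put $c_1=20k^2c\le Rc$. Filling the columns in $(c,c_1]$ preserves narrowness and, by Lemma 9, costs a factor $(20k^2)^{3k}$. It remains to show that the narrow choices in which these columns are full have total weight at most $RZ_c(\Gamma)$.

For each vertex $v$ that is not high at time $c$, fix the time $T_v$ at which it becomes high, with $T_v=N+1$ if it never does. These times determine the profile and $W_{>c}$. The column $X_t$ consists of

- the $z_t$ vertices with $T_v=t$;
- some vertices that are already high at time $t-1$;
- some vertices that are still low at time $t$.

Let $H$ be the graph of all edges of the third kind. The degree of $v_t$ at time $T_{v_t}-1$ is exactly $k$. It equals $|X_t|$ plus the number of $H$-edges from $v_t$ to later vertices. So $X_t$ has exactly $k-z_t-\deg_H(v_t)$ elements of the second kind.

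If $v_iv_t\in H$ with $i<t$, then $v_i$ has degree less than $k$ at time $t-1$. This forces $c_1<i<t\le Rc$. For $c_1<t\le Rc$ and $1\le y\le k$, narrowness gives
$$\binom{h_{t-1}}{y-1}\Big/\binom{h_{t-1}}y\le\frac k{t-5c-k}\le\frac{2k}t .$$
The number of choices with the given times $T_v$ is therefore at most
$$\sum_H\prod_{t>c}\binom{h_{t-1}}{k-z_t-\deg_H(v_t)}\le\prod_{t>c}\binom{h_{t-1}}{k-z_t}\cdot\prod_{(i,t)}\Big(1+\frac{4k^2}{it}\Big).$$
Here $(i,t)$ ranges over the pairs with $c_1<i<t\le Rc$ for which $v_i$ is low at time $t$. There are at most $5c$ such pairs for each $t$, so the last product is at most $\exp\big(\sum_{c_1<t\le Rc}1/t\big)\le R$. The product before it is exactly the number of choices of full columns with the same times $T_v$. Multiplying by $W_{>c}$ and summing over the times gives the required bound. ∎

*Proof of Theorem 7.* Put $c_0=N$, and list the cuts as $c_1>\dots>c_q$, where $q\ge0$. By the definition of a cut, $c_q/\max(b,1)\le R^5$. If $q\ge1$, then $c_0/c_1\le R^3$, and consecutive cuts have ratio $R$.

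We transport the measure $\mu_0=W$ through measures $\mu_i\le D_iW$ supported on $E_{c_i}$, starting with $D_0=1$. To pass from $c'=c_i$ to $c=c_{i+1}$, we do the following.

(a) Fill the columns in $(c,c']$.

(b) Visit the $A$-vertices of $G_c$ in order of label, giving each $k$ rounds. In each round, if the vertex has degree less than $k$ in $G_c$, join it to a uniform non-neighbor in $G_c$. Afterwards, draw a new ordering of the $A$-vertices of $G_c$ by random deletion.

(c) Resample the state from its $c$-class with probability proportional to $W$.

The graph stays in $\Omega$ during (b). Indeed, the visited vertex can be deleted from $G_c$ first, and what remains is a subgraph of the previous $G_c$. After (b) the state lies in $E_c$.

Let $Q(\Gamma,\Gamma')$ be the transition probability of $G_c$ after any fixed number of rounds of (b). The computation (4), applied to each visited vertex with $t=c$, gives
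$$\sum_\Gamma Q(\Gamma,\Gamma')\le(1+3k/c)^c\le e^{3k}. \tag{9}$$

We first bound the constants $D_i$. Fix $v_{c+1},\dots,v_N$. By (3) applied to $G_c$, the measure $\mu_i$ gives mass at most $D_iZ_{c'}(\Gamma)$ to this sequence of vertices together with $G_c=\Gamma$. Step (a) leaves this mass unchanged. By (9) and the monotonicity of $Z_{c'}$, the mass of $\Gamma'$ after (b) is at most $D_ie^{3k}Z_{c'}(\Gamma')$. Step (c) spreads this mass in proportion to $W$. So we may take
$$D_{i+1}=D_i\,e^{3k}\max_{\Gamma'}\frac{Z_{c'}(\Gamma')}{Z_c(\Gamma')},$$
where $\Gamma'$ ranges over the possible outcomes of (b). The ratio is at most $R^{9k}$ for $i=0$, by Lemma 9. For $i\ge1$ it is bounded by Lemma 14. Since $q\le k/6$ and $R^q\le N$, every $D_i$ is at most
$$R^{9k}\big(2e^{3k}(20k^2)^{3k}R\big)^q\lesssim1 .$$

We next bound the change in $f$. By Lemma 9, the measure during (a) is at most $D_iR^{9k}W$. During (b), forget the ordering of $G_c$. Since adding edges does not lower $W_{>c}$, (9) shows that the measure is at most $D_iR^{9k}e^{3k}W_{>c}$. Once the new ordering is drawn, it is at most $D_iR^{9k}e^{3k}W$. Every graph thus has mass $\lesssim1$ at every round. By Lemma 8, the integrated squared change of $f$ in each of (a) and (b) is $\lesssim\mathcal E(f)$.

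The same bound holds for (c) by Proposition 11. Indeed, the two states lie in one class, and both have laws $\lesssim W$.

Finally, starting from $\mu_q$, fill the columns in $(b,c_q]$. By Lemma 9, the measure stays below $3^{9k^2}R^{15k}D_qW\lesssim W$, and it ends on $E_{c_*}$. Lemma 8 bounds the change of $f$ during this filling. Proposition 12 bounds the deviation of the final value from $\bar f_{E_{c_*}}$. Applying Cauchy–Schwarz to these $3q+2$ differences, and using (3), we get
$$\sum_{G\in\Omega}\big(f(G)-\bar f_{E_{c_*}}\big)^2\lesssim\mathcal E(f).$$
Replacing $\bar f_{E_{c_*}}$ by $\bar f$ can only decrease the left side. ∎

## 7. Behavior of the chains on the fiber

The chain of Van Koevering et al. does not include all pivots, and in the innermost shell it has only flips. A pivot there cannot always be split into two flips. Deleting first may lower a shell index, and adding first may raise one. A detour of bounded length is nevertheless always available.

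**Lemma 15.** *Let $\mathbf s$ have degeneracy $m\ge3$. Every column pivot in a part of a graph in $\mathcal F(\mathbf s)$ is a composition of at most $26$ legal moves of Van Koevering et al.*

*Proof.* Let the pivot change $G\in\Omega(A,B,k)$ into $G'=G-vu+vu'$.

*The case $k<m$.* Here $|B|\ge k+2$, while every vertex of $A$ has at most $k$ neighbors in $B$.

- If $u,u'\in B$, the pivot is an endpoint move.
- If $u\in A$ and $u'\in B$, it is a half-move, provided that $uu'$ is not an edge. If $uu'$ is an edge, first move its endpoint to a non-neighbor of $u$ in $B$, and move it back after the half-move. The case $u\in B$, $u'\in A$ is the reverse.
- If $u,u'\in A$, pivot first from $u$ to a non-neighbor of $v$ in $B$, and then from there to $u'$.

At most six moves are used.

*The case $k=m$.* Here $B=\emptyset$. Put $T=\{v,u,u'\}$ and $U=G+vu'$. We construct a set $Q$ of at most $12$ edges, none meeting $T$, with two properties: $U-Q$ has empty $(k+1)$-core, and every vertex outside $T$ has degree at least $k$ in $U-Q$. Then
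$$G\to G-Q\to U-Q\to G'-Q\to G'$$
is a path of at most $26$ flips inside $\Omega$.

Start with $Q=\emptyset$, and suppose that the $(k+1)$-core of $U-Q$ has a nonempty vertex set $Y$. The graphs $G$ and $G'$ have empty $(k+1)$-cores, so this core contains both $vu$ and $vu'$. Hence $T\subset Y$, and $Y\ne T$ because $|Y|\ge k+2$.

Delete vertices of degree at most $k$ from $(G-Q)[Y]$ until the first vertex $w\notin T$ is deleted. Let $T'\subseteq T$ be the set deleted before $w$. The degree of $w$ in the core is $k+j$, where
$$1\le j\le\#\{\text{neighbors of }w\text{ in }T'\}\le3 .$$
Since $k\ge3$, the vertex $w$ has at least $j$ neighbors in $Y\setminus T$. Add $j$ of the corresponding edges to $Q$. All affected vertices keep degree at least $k$, and the new core is contained in $Y\setminus\{w\}$. Repeat this round until the core is empty.

In each round, choose a neighbor $x\in T'$ of $w$. It has at most $k$ neighbors in $Y\setminus T$, so its degree in the core is at most $k+2$, and the round lowers this degree. If the same $x$ is chosen twice, it leaves the core. The core is then empty, since a nonempty core contains $T$. So there are at most four rounds, and $|Q|\le12$. ∎

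*Proof of Theorem 3.* By Lemma 2, the uniform distribution on $\mathcal F(\mathbf s)$ is a product measure, and the factor with $k=0$ is trivial. The variance under a product measure is at most the sum of the expected variances in the separate factors. Theorem 7 therefore gives
$$\sum_{g\in\mathcal F(\mathbf s)}(f(g)-\bar f)^2\le(2m)^{Cm^2}n^C\sum_{g,g'}(f(g)-f(g'))^2, \tag{10}$$
where $g$ and $g'$ differ by an elementary move in one part.

The flip–pivot chain makes each such move with probability at least $1/(4n^3)$. Since $|\mathcal F(\mathbf s)|\le2^{n^2}$, the bound follows from (2) after enlarging $C$.

For the second chain, replace each column pivot in (10) by the path from Lemma 15 and apply Cauchy–Schwarz. The paths have bounded length, and each graph admits $O(n^3)$ legal moves. So each move lies on $n^{O(1)}$ paths, with an absolute exponent. The bound again follows from (2). ∎

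## 8. Sampling from the shell distribution ERGM

We now let the shell sequence vary. We move vertices into the innermost shell one at a time, and show that all but boundedly many of these steps lead to a more probable shell distribution.

Let $\mathbf s$ be a nonconstant shell sequence of degeneracy $m$, and let $j<m$ be its largest value other than $m$. Put $A=A_j$ and $B=A_m$, with sizes $a$ and $b$. In a graph of $\mathcal F(\mathbf s)$, each vertex of $A$ has at most $j$ neighbors in $B$. Call it *ready* if it has exactly $j$. A ready vertex can be deleted only after all its neighbors in $A$, so its deletion can be postponed to the end. Let $S$ be the number of ready vertices in a uniform element of $\mathcal F(\mathbf s)$.

**Lemma 16.** *We always have $\mathbb ES\ge1/(1+2^m)$. For each integer $K_0\ge 1$ there is a $K_1=K_1(m,K_0)$ such that $\mathbb ES\ge K_0$ whenever $a,b\ge K_1$.*

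*Proof.* If $j=0$, then $S=a$. Otherwise take a graph with $S=i<a$, and a deletion order of $A$ with the ready vertices last. Let $w$ be the last vertex in this order that is not ready. Delete its edges to the ready vertices, and add edges from $w$ to $B$ until it has $j$ of them.

This can be done in at least $b-j$ ways. Each result lies in the fiber and has $i+1$ ready vertices. Each result has at most $(i+1)2^{i+j}$ preimages, determined by $w$ and by its former neighbors among the ready vertices and in $B$. Hence
$$(b-j)\Pr(S=i)\le(i+1)2^{i+j}\Pr(S=i+1).$$
The case $i=0$ gives the first claim. If $a\ge2K_0$ and $b$ is large enough, then $\Pr(S=i)\le\frac12\Pr(S=i+1)$ for all $i<2K_0$. This gives $\Pr(S\ge2K_0)\ge\frac12$. ∎

*Proof of Theorem 4.* In this proof, $X\preceq Y$ means $X\le K(m,\kappa)\,n^CY$ with $C$ absolute. Means and the quantities $V$ refer to the weights $\omega$. Let $M(\mathbf s)$ be the total weight of $\mathcal F(\mathbf s)$, and $\bar f_{\mathbf s}$ the mean of $f$ on it. Put
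$$\mathcal D(f)=\sum_{g,g'}\min(\omega(g),\omega(g'))\,(f(g)-f(g'))^2,$$
summed over flips within $\mathcal G_{n,m}$. Each flip is proposed with probability at least $\min(\beta,1-\beta)/n^2$, and $\pi_{\min}\ge\kappa^{-n}2^{-n^2}$. By (2), it suffices to prove that $V(\mathcal G_{n,m})\preceq\mathcal D(f)$.

*Step 1: within fibers.* Perform a column pivot $vu\to vu'$ in shell $k$ by deleting first and adding second. We claim that the deletion changes no shell index except possibly that of $v$.

If $v$ has a later neighbor in its ordering, then all degrees in the shell remain at least $k$, and the graph stays in the fiber. Otherwise $v$ belongs to no column, and the $k$-core without $v$ still has minimum degree at least $k$. The lower cores keep their required minimum degrees, and the higher cores do not contain the edge. This proves the claim.

The intermediate graph thus lies in $\mathcal G_{n,m}$, and its weight is within a factor $\kappa$ of the original. By (10),
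$$\sum_{\mathbf s}V(\mathcal F(\mathbf s))\preceq\mathcal D(f). \tag{11}$$

*Step 2: promoting one vertex.* For $v\in A$, let $\mathbf s^v$ be obtained from $\mathbf s$ by raising the index of $v$ to $m$. The elements of $\Omega(A,B,j)$ in which $v$ is ready correspond to pairs consisting of a $j$-subset of $B$ and an element of $\Omega(A\setminus\{v\},B\cup\{v\},j)$.

Take $g\in\mathcal F(\mathbf s)$ with $v$ ready, and add $m-j$ edges from $v$ to $B$, one at a time and by a fixed rule. By Lemma 2, only the index of $v$ changes along this path, and the path ends in $\mathcal F(\mathbf s^v)$. Any graph on the path, together with $v$, determines $g$ up to $2^m$ possibilities. By symmetry, $v$ is ready with probability $\mathbb ES/a\ge1/(n(1+2^m))$. Each shell sequence arises as $\mathbf s^v$ in at most $nm$ ways. So (1) and (11) give
$$\sum_{\mathbf s}\sum_{v\in A}M(\mathbf s)\,(\bar f_{\mathbf s}-\bar f_{\mathbf s^v})^2\preceq\mathcal D(f). \tag{12}$$

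*Step 3: the gain from a promotion.* Joining $v$ to any $m$ vertices of an element of $\Omega(B,\emptyset,m)$ gives an element of $\Omega(B\cup\{v\},\emptyset,m)$. With the correspondence in Step 2, this shows that
$$|\mathcal F(\mathbf s^v)|\ge\frac{\mathbb ES}a\cdot\frac{\binom bm}{\binom bj}\,|\mathcal F(\mathbf s)| .$$
Let $\nu$ and $\nu^+$ be the shell distributions of $\mathbf s$ and $\mathbf s^v$. Let $M(\nu)$ be the total weight of the graphs with shell distribution $\nu$. Passing from $\nu$ to $\nu^+$ multiplies the number of shell sequences by $a/(b+1)$. Hence
$$\frac{M(\nu^+)}{M(\nu)}\ge\frac{\mathbb ES}\kappa\cdot\frac{\binom bm}{(b+1)\binom bj}.$$
Since $j<m<b$, the last fraction is bounded below by a positive function of $m$. By Lemma 16, the ratio is always at least a positive function of $m$ and $\kappa$. It is at least $2m$ once $a,b\ge K_1$, for a suitable $K_1(m,\kappa)$.

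In any sequence of promotions, $b$ increases and the other shells only shrink. So at most $(m+1)K_1$ steps have $\min(a,b)<K_1$. If $i$ promotions lead from $\nu$ to $\nu'$, it follows that
$$M(\nu)\le K_2\,(2m)^{-i}M(\nu')$$
for some $K_2(m,\kappa)$. Moreover, at most $m^i$ distributions lead to a given $\nu'$ in $i$ promotions.

*Step 4: between fibers.* Start from the measure $M$ on shell sequences. Repeatedly promote a uniform vertex of $A$, until the constant sequence $\mathbf s_*=(m,\dots,m)$ is reached. This takes at most $n$ steps.

The procedure is invariant under relabeling. By Step 3, the mass that arrives at a sequence $\mathbf s$ after exactly $i$ promotions is therefore at most $K_22^{-i}M(\mathbf s)$. Cauchy–Schwarz and (12) give
$$\sum_{\mathbf s}M(\mathbf s)\,(\bar f_{\mathbf s}-\bar f_{\mathbf s_*})^2\preceq\mathcal D(f).$$
Together with (11), this proves $V(\mathcal G_{n,m})\preceq\mathcal D(f)$. ∎

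## 9. Discussion

Inference for the shell distribution model involves two sampling problems, one on the fiber and one under the model. For fixed degeneracy, and fixed parameters in the second case, the local chains already proposed for these problems solve them in polynomial time from every starting graph. We have not optimized the exponent $C$, and the bounds are far too large to serve as practical run lengths.

We have not settled the question of Van Koevering et al. for arbitrary degeneracy. The factor $(2m)^{Cm^2}$ has two sources. One is the loss at each cut in Section 6. The other is the filling of the first $O(m)$ columns, where the graph is dense. A bound polynomial in $m$ would seem to require a substitute for formula (5) that allows many missing edges.

Theorem 4 also gives no polynomial bound when the parameter ratios grow with $n$, as those of fitted models may. By (10), each fiber of bounded degeneracy is well connected whatever the parameters are. The remaining question is how quickly the sampler passes between shell sequences.

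## References

R. Bauer, M. Krug and D. Wagner (2010). Enumerating and generating labeled $k$-degenerate graphs. *Proceedings of ANALCO 2010*.

S. Bhamidi, G. Bresler and A. Sly (2011). Mixing time of exponential random graphs. *Annals of Applied Probability* 21, 2146–2170.

C. Cooper, M. Dyer and C. Greenhill (2007). Sampling regular graphs and a peer-to-peer network. *Combinatorics, Probability and Computing* 16, 557–593.

P. Diaconis and L. Saloff-Coste (1993). Comparison theorems for reversible Markov chains. *Annals of Applied Probability* 3, 696–730.

B. Efron (1965). Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics* 36, 272–279.

C. M. Fortuin, P. W. Kasteleyn and J. Ginibre (1971). Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics* 22, 89–103.

W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

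M. Jerrum, J.-B. Son, P. Tetali and E. Vigoda (2004). Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Annals of Applied Probability* 14, 1741–1765.

V. Karwa, M. J. Pelsmajer, S. Petrović, D. Stasi and D. Wilburne (2017). Statistical models for cores decomposition of an undirected random graph. *Electronic Journal of Statistics* 11, 1949–1982. arXiv:1410.7357.

D. A. Levin and Y. Peres (2017). *Markov Chains and Mixing Times*, second edition. American Mathematical Society.

S. L. Lu and H.-T. Yau (1993). Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Communications in Mathematical Physics* 156, 399–433.

OpenAI (2026). Polynomial mixing of the switch chain for every graphical degree sequence. Preprint, github.com/openai/math.

B. Pittel, J. Spencer and N. Wormald (1996). Sudden emergence of a giant $k$-core in a random graph. *Journal of Combinatorial Theory, Series B* 67, 111–151.

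F. Thibault, L. Hébert-Dufresne and A. Allard (2024). Uniform sampling of random graphs with degree and centrality constraints. arXiv:2409.20493.

K. Van Koevering, A. R. Benson and J. Kleinberg (2021). Random graphs with prescribed $K$-core sequences: a new null model for network analysis. *Proceedings of the Web Conference 2021*. arXiv:2102.12604.
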